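\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ts}{\theta^*_{\mathrm{strong}}}
\newcommand{\tw}{\theta^*_{\mathrm{weak}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\varepsilon}}
\newcommand{\E}{\mathbb{E}}

\title{Strong and weak form estimators under noise:\\ A short proof by weak convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a differential equation is fitted to noisy data, finer sampling can make the fit worse.
Park, Hashim, Cheung, Choi and Shin quantified this for $\dot x=\lambda x$: the error of the strong-form estimator is almost surely asymptotic to an explicit negative constant divided by the time step.
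We give a short and complete proof for i.i.d.\ noise of finite variance.
Viewed as a step function of time, the noise converges weakly to zero in $L^2$ but keeps its norm, and the limit follows by expanding two inner products.
We also shorten the proofs of the two companion theorems on the weak-form estimator, removing the Taylor expansions and the Gaussian hypothesis.
Two misprints in the original statements are corrected, and examples show why the conventions of the original proofs are needed.
\end{abstract}

\noindent\textbf{Key words.} parameter estimation, measurement noise, weak formulation, weak convergence

\section{Introduction}

Many methods for learning dynamics from data fit a one-step map or a time derivative by least squares.
Examples are dynamic mode decomposition (DMD) \cite{schmid}, sparse regression \cite{brunton}, and structure-preserving neural networks \cite{gfinns}.
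Measurement noise then enters the regressor as well as the response, and shrinks the fitted coefficient.
This attenuation is classical in statistics \cite{fuller}.
It also appears as the inconsistency of Prony's method \cite{kahn} and as the spurious damping of DMD \cite{dawson,hemati}.

Weak-form methods \cite{wsindy,weakident} integrate the data against test functions before fitting.
Messenger and Bortz \cite{mb} proved their consistency for a large class of models under sub-Gaussian noise, and noted that the mean squared error of finite differences grows like $\Delta t^{-2}$.
Kreider, Harlim and Huang \cite{wkrr} describe the filtering effect of the weak form as an orthogonal projection.

In their paper on WGFINNs, Park, Hashim, Cheung, Choi and Shin \cite{park} compare the two approaches on the equation $\dot x=\lambda x$.
Their main theorem \cite[Theorem~4.1]{park} gives the exact almost sure rate at which the strong-form estimator diverges.
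Its proof, the only one we know of, splits the error into an Euler part and a noise part, interpolates two random sequences between grids, and sums a geometric series.
It then applies the strong law of large numbers to sums whose terms are dependent and whose weights change with the grid.
That step needs a further argument, which is not given there.
Two companion results \cite[Theorems~4.2 and~4.3]{park} treat the weak form by means of Taylor remainders, variance computations, and conditioning of Gaussian variables.

The present work gives simpler proofs of all three results.
For the main theorem, we place the data from all grids in the single space $L^2(0,T)$.
There the signal converges in norm and the noise converges weakly to zero, so every product of signal and noise vanishes in the limit for the same reason.
The error splitting, the interpolation between grids and the geometric series are not needed, and neither is a limit theorem for weighted sums.
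For the weak form, one decomposition of $e^{\lambda t}$ gives the error formula, and both limits are read off from a single fraction.
We share with \cite{park} the closed forms of the minimizers and the use of the strong law and of the intermediate value theorem.
The fact that a rescaled stationary function converges weakly to its mean is borrowed from homogenization \cite{jko}.

Section~\ref{sec:setup} defines the two losses.
Section~\ref{sec:analysis} states the theorems and compares them with their printed versions.
Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} a summary.
The three proofs form Appendix~\ref{app:proofs}.
Appendix~\ref{app:redrawn}, on which they do not depend, treats noise that is redrawn on every grid.

\section{Problem setup and preliminaries}\label{sec:setup}

Let $x(t)=x_0e^{\lambda t}$ with $\lambda\neq0$.
Fix $T>0$, and for a positive integer $K$ put $\Delta t=T/K$.
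The parameter $\lambda$ is to be estimated from
\[
y_k=x_k+\eps_k,\qquad x_k=x(k\Delta t),\qquad k=0,\dots,K,
\]
where $\eps_0,\eps_1,\dots$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.

\subsection{Strong formulation-based loss function}

Fitting one forward Euler step of $\dot x=\theta x$ gives
\begin{equation}\label{eq:strong-loss}
\mathcal L^{\mathrm{strong}}(\theta)=\frac1K\sum_{k=0}^{K-1}\bigl|(1+\theta\Delta t)y_k-y_{k+1}\bigr|^2 .
\end{equation}
Equip $L^2(0,T)$ with the inner product $\ip uv=\frac1T\int_0^Tuv\,dt$ and its norm $\|\cdot\|$.
Define step functions, which depend on $K$, by
\[
X=x_k,\quad X^+=x_{k+1},\quad \xi=\eps_k,\quad \xi^+=\eps_{k+1}
\qquad\text{on }[k\Delta t,(k+1)\Delta t).
\]
Then \eqref{eq:strong-loss} equals $\|(1+\theta\Delta t)(X+\xi)-(X^++\xi^+)\|^2$.
Whenever $X+\xi\neq0$, it has a unique minimizer $\ts(\Delta t)$, given by
\begin{equation}\label{eq:strong-sol}
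1+\Delta t\,\ts(\Delta t)=\frac{\ip{X+\xi}{X^++\xi^+}}{\|X+\xi\|^2}.
\end{equation}

\subsection{Weak formulation-based loss function}\label{sec:weak-setup}

Take a window of length $S$ centered at $t^*$, with nodes $t^*+ih$ for $|i|\le m$, where $h=S/(2m)$, and with quadrature weights $w_i=w_{-i}$.
The data at the nodes are
\[
\tilde y_i=x_*e^{\lambda ih}+\teps_i,\qquad x_*=x(t^*),
\]
where the $\teps_i$ are independent copies of $\eps_0$.
Let $\phi_i$ and $\phi_i'$ be the nodal values of a test function and of its derivative.
As in \cite[Section~4.2]{park}, they need not vanish at $i=\pm m$.
Put $\psi_i=w_i\phi_i$ and $\psi_i'=w_i\phi_i'$, and let $\sum_i$ denote summation over $|i|\le m$.
The loss and its minimizer are
\begin{equation}\label{eq:weak-sol}
\mathcal L^{\mathrm{weak}}(\theta)=\Bigl|\sum_i(\theta\psi_i+\psi_i')\tilde y_i\Bigr|^2,
\qquad
\tw=-\frac{\sum_i\psi_i'\tilde y_i}{\sum_i\psi_i\tilde y_i},
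\end{equation}
provided the denominator is nonzero.

When $S$ varies, the central value $x_*$ stays fixed, as in \cite[Appendix~A.3]{park}, and $x$ is regarded as defined on all of $\mathbb R$.
In the limit $S\to\infty$ we allow two sampling schemes.
Either the $\teps_i$ stay fixed, or $h$ runs through the multiples of a fixed step and the $\teps_i$ may change with $h$.

\section{Analysis: Parameter estimation}\label{sec:analysis}

\subsection{Strong form loss}

The estimator \eqref{eq:strong-sol} is defined at the step sizes $T/K$.
By a \emph{continuous extension} we mean any continuous function on $(0,T]$ that agrees with it there.

\begin{theorem}[{\cite[Theorem~4.1]{park}}]\label{thm:strong}
Almost surely, $\ts(\Delta t)$ is well defined for all large $K$, and
\begin{equation}\label{eq:limit}
\lim_{K\to\infty}\Delta t\,\bigl[\ts(\Delta t)-\lambda\bigr]
=-\frac{\sigma^2}{x_0^2\,\frac{e^{2\lambda T}-1}{2\lambda T}+\sigma^2}.
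\end{equation}
In particular, $|\ts(\Delta t)-\lambda|\to\infty$ almost surely.
Moreover, let $\bar\theta$ be a continuous extension of $\ts$, and let $E_{\mathrm{po}}$ be the event that $\bar\theta(h)>\lambda$ for some $h$.
If $\Pr(E_{\mathrm{po}})>0$, then
\begin{equation}\label{eq:crossing}
\Pr\bigl(\bar\theta(\Delta t^*)=\lambda\text{ for some }\Delta t^*>0\ \big|\ E_{\mathrm{po}}\bigr)=1 .
\end{equation}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:strong}.
\end{proof}

The signal, the noise and the shifted noise become mutually orthogonal as $K\to\infty$.
The noise therefore disappears from the numerator of \eqref{eq:strong-sol} and adds $\sigma^2$ to the denominator.
The formula for $x$ is used only to evaluate $\|x\|^2$, so the same proof gives $\Delta t\,\ts\to-\sigma^2/(\|x\|^2+\sigma^2)$ for every continuous trajectory.

Our wording differs from the printed statement in two places, and in both it follows the proof in \cite{park}.
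First, the statement there has $e^{\lambda T}$ in \eqref{eq:limit}, a misprint for the $e^{2\lambda T}$ obtained in its proof.
Second, \eqref{eq:crossing} is stated there without mention of an extension, but is proved for one particular continuous extension.
Theorem~\ref{thm:strong} covers that extension and all others.
Without an extension the assertion is false, as Section~\ref{ex:crossing} shows.

The statement in \cite{park} concerns one i.i.d.\ sequence, as above, whereas its proof draws new noise for each $K$.
For completeness, the next result says exactly how much of the theorem holds in that model.

\begin{proposition}\label{prop:redrawn}
Let each grid carry its own i.i.d.\ copies $\eps^{(K)}_0,\dots,\eps^{(K)}_K$ of $\eps_0$, with arbitrary dependence between grids.
Then $\ts(\Delta t)\to-\infty$ almost surely, and \eqref{eq:crossing} holds.
The limit \eqref{eq:limit} holds almost surely if $\E\eps_0^4<\infty$ or $x_0=0$.
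If neither condition is met and the grids are independent, it fails almost surely.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:redrawn}.
\end{proof}

\subsection{Weak form loss}

Write $e_\lambda(t)=\sinh(\lambda t)-\lambda t$, so that $e_\lambda'(t)=\lambda(\cosh(\lambda t)-1)$.

\begin{theorem}[{\cite[Theorem~4.2]{park}}]\label{thm:weak}
Assume that
\begin{enumerate}
\item[(i)] $\phi_{-i}=\phi_i$ and $\phi_{-i}'=-\phi_i'$ for $0\le i\le m$;
\item[(ii)] $\sum_i\psi_i=1$ and $\sum_{i=1}^m2ih\,\psi_i'=-1$;
\item[(iii)] $\sum_{i=1}^m\bigl(\psi_i'e_\lambda(ih)+\psi_ie_\lambda'(ih)\bigr)=0$.
\end{enumerate}
Then, whenever $\tw$ is defined,
\begin{equation}\label{eq:weak-error}
\frac{\tw-\lambda}{\lambda}
=-\frac{\sum_i(\psi_i+\lambda^{-1}\psi_i')\teps_i}
{x_*\bigl(1+2\lambda^{-1}\sum_{i=1}^m\psi_ie_\lambda'(ih)\bigr)+\sum_i\psi_i\teps_i}.
\end{equation}
\end{theorem}

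\begin{proof}
The proof is in Appendix~\ref{app:weak}.
\end{proof}

This is the identity derived in \cite[Appendix~A.2]{park}, where $x_*$ is written $x_0$ and $h$ is identified with $\Delta t$.
The printed statement omits a factor $\sigma$ from the noise term of the denominator.
The next theorem shows that the hypotheses can be met with three nodes.

\begin{theorem}[{\cite[Theorem~4.3]{park}}]\label{thm:three}
Let $m=1$ and $p=e_\lambda(h)/(Se_\lambda'(h))$, and let the test function satisfy
\[
\psi_0=1-2p,\qquad \psi_{\pm1}=p,\qquad \psi_0'=0,\qquad \psi_{\pm1}'=\mp1/S .
\]
If $x_*\neq0$, then $\tw\to\lambda$ almost surely as $S\to\infty$.
If the law of the noise has no atoms, then $|\tw-\lambda|\to\infty$ in probability as $S\to0$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:three}.
\end{proof}

The condition $x_*\ne0$, implicit in \cite{park}, only excludes the zero trajectory.
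The second assertion is proved there for Gaussian noise.

\section{Examples}\label{sec:examples}

The following examples show that two conventions taken from the proofs in \cite{park} cannot be dropped.

\subsection{No exact step size without a continuous extension}\label{ex:crossing}

Let $T=1$, $\lambda=-1$, $x_0=0.1$, and let $\eps_k=\pm1$ with equal probabilities.
Allow any step $h\in(0,1]$, with $K=\lfloor1/h\rfloor$ and $y_k=x(kh)+\eps_k$.
The minimizer of \eqref{eq:strong-loss} is then $N/D$, where
\[
N=\sum_{k<K}y_k(y_{k+1}-y_k),\qquad D=h\sum_{k<K}y_k^2 .
\]
Since $0.9\le|y_k|\le1.1$ and $1/2<Kh\le1$, we have $0.4<D\le1.21$.
The increments of $x$ contribute at most $0.11$ in absolute value to $N$, and each sign change of the noise contributes $-2|y_k|\le-1.8$.
Hence $|N/D|<0.3$ if there is no sign change, and $N/D<-1.3$ otherwise.
No step size gives the value $\lambda=-1$.
Yet $\ts(1)>\lambda$ on the event $\{\eps_0=\eps_1\}$, which has probability $1/2$.

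\subsection{A window with a moving center}

In Theorem~\ref{thm:three}, let $\lambda<0$ and use the window $[0,S]$, so that $x_*$ varies with $S$.
Fix the three noise values, with $\teps_0\ne0$.
As $S\to\infty$, the data stay bounded, $p\to0$, and $\tilde y_0\to\teps_0$.
By \eqref{eq:weak-sol}, the estimator $\tw$ then tends to $0$ and not to $\lambda$.

\section{Conclusion}\label{sec:conclusion}

The strong-form estimator diverges because sampled noise converges to zero weakly but not in norm.
This observation and the classical strong law give the exact rate under a finite variance assumption.
The weak-form results rest on the fact that the prescribed quadrature integrates by parts exactly on $e^{\lambda t}$.
As in \cite{park}, those test functions depend on the unknown $\lambda$.
Consistency for a fixed test function is treated in \cite{mb}.

\appendix

\section{Proofs of the parameter estimation results}\label{app:proofs}

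\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

We use Kolmogorov's strong law \cite{durrett}: the averages of an integrable i.i.d.\ sequence converge almost surely to its mean.
It gives, almost surely,
\[
\frac1n\sum_{k<n}\eps_k\to0,\qquad
\frac1n\sum_{k<n}\eps_k^2\to\sigma^2,\qquad
\frac1n\sum_{k<n}\eps_k\eps_{k+1}\to0,
\]
where in the last sum the even and the odd terms each form a centered i.i.d.\ sequence.
Fix such an outcome.
The last two limits say that $\|\xi\|^2\to\sigma^2$ and $\ip{\xi}{\xi^+}\to0$.

The first limit says that $U(s)=\int_0^s\eps_{\lfloor r\rfloor}\,dr$ is $o(s)$, since $U$ is linear between consecutive partial sums.
Hence
\[
\ip{\xi}{\mathbf 1_{[0,t]}}=U(Kt/T)/K\to0\qquad\text{for every }t\in(0,T].
\]
These indicators span a dense subspace of $L^2(0,T)$ and $\|\xi\|$ is bounded, so $\xi\to0$ weakly.
Likewise $\xi^+$ is bounded and tends weakly to zero, because shifting a sequence does not change the limit of its averages.

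Since $x$ is continuous, $X$ and $X^+$ tend to $x$ uniformly.
The inner product of either of them with $\xi$ or $\xi^+$ therefore tends to zero.
Expanding the numerator and the denominator of \eqref{eq:strong-sol}, we find that the latter is eventually positive and that
\[
1+\Delta t\,\ts(\Delta t)\longrightarrow\frac{\|x\|^2}{\|x\|^2+\sigma^2}.
\]
This is \eqref{eq:limit}, because $\lambda\Delta t\to0$ and $\|x\|^2=x_0^2(e^{2\lambda T}-1)/(2\lambda T)$.

In particular, $\ts(T/K)\to-\infty$.
If $\bar\theta(h)>\lambda$, choose $K$ with $T/K<h$ and $\bar\theta(T/K)<\lambda$.
The intermediate value theorem on $[T/K,h]$ gives \eqref{eq:crossing}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

The linear functional $Q(u)=\sum_i\bigl(\psi_i'u(ih)+\psi_iu'(ih)\bigr)$ vanishes on each term of
\[
e^{\lambda t}=\cosh(\lambda t)+\lambda t+e_\lambda(t).
\]
Indeed, by (i), its summand is odd in $i$ for the first term and even in $i$ for the other two.
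The second term then gives $\lambda(-1+1)=0$ by (ii), and the third gives $0$ by (iii), since $e_\lambda(0)=e_\lambda'(0)=0$.
Thus $\sum_i(\psi_i'+\lambda\psi_i)e^{\lambda ih}=0$, and \eqref{eq:weak-sol} yields
\[
\tw-\lambda=-\frac{\sum_i(\psi_i'+\lambda\psi_i)\tilde y_i}{\sum_i\psi_i\tilde y_i}
=-\frac{\sum_i(\psi_i'+\lambda\psi_i)\teps_i}{x_*\sum_i\psi_i\cosh(\lambda ih)+\sum_i\psi_i\teps_i},
\]
where the denominator uses $\psi_{-i}=\psi_i$.
Substituting $\cosh(\lambda t)=1+\lambda^{-1}e_\lambda'(t)$ gives \eqref{eq:weak-error}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

Conditions (i)--(iii) hold by substitution, since $S=2h$.
With $\eta=p\teps_{-1}+(1-2p)\teps_0+p\teps_1$, formula \eqref{eq:weak-error} becomes
\begin{equation}\label{eq:three}
\tw-\lambda=\frac{(\teps_1-\teps_{-1})/S-\lambda\eta}{x_*\,\dfrac{\sinh(\lambda h)}{\lambda h}+\eta}.
\end{equation}
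The number $2p$ is the mean of $\cosh(\lambda t)-1$ over $[0,h]$ divided by its maximum there.
So $0<2p\le1$, and $|\eta|\le M:=\max_i|\teps_i|$.

Let $S\to\infty$.
Then $M=O(S)$ almost surely.
This is trivial for fixed noise values, and in the second scheme of Section~\ref{sec:weak-setup} it follows from the Borel--Cantelli lemma, since $\sum_{n\ge1}\Pr(M>n)\le\E M<\infty$.
The numerator of \eqref{eq:three} is thus $O(S)$, while the modulus of the denominator grows exponentially.
Hence $\tw\to\lambda$.

Let $S\to0$, and suppose that the noise has no atoms.
For each $S$ the denominator is then almost surely nonzero.
Divergence in probability depends only on the law of $\tw$ for each $S$, so we may hold the noise values fixed.
Almost surely $\teps_1\ne\teps_{-1}$, so the modulus of the numerator tends to infinity while the denominator stays bounded.
\hfill$\square$

\section{Noise redrawn on every grid}\label{app:redrawn}

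The classical strong law does not apply in this model.
Its substitute is a known weighted form of the theorem of Hsu and Robbins \cite{hr}, for which we include the standard truncation proof.
The necessity of the fourth moment follows the converse of Erd\H{o}s \cite{erdos}.

\begin{lemma}\label{lem:hr}
Let $\E Z=0$ and $\E Z^2<\infty$.
For each $K$, let $(Z_{K,k})_k$ be at most $K$ independent copies of $Z$, and let the constants $a_{K,k}$ be uniformly bounded.
Then $K^{-1}\sum_ka_{K,k}Z_{K,k}\to0$ almost surely.
\end{lemma}

\begin{proof}
Assume $|a_{K,k}|\le1$, and put $Z_{K,k}'=Z_{K,k}\mathbf 1_{\{|Z_{K,k}|\le K\}}$.
Since $\sum_KK\Pr(|Z|>K)\le\E Z^2$, almost surely the truncation changes only finitely many rows.
Also $\E Z_{K,k}'\to0$.
It therefore suffices to consider $V_K=K^{-1}\sum_ka_{K,k}(Z_{K,k}'-\E Z_{K,k}')$.
By independence,
\[
\E V_K^4\le16K^{-3}\,\E\bigl[Z^4\mathbf 1_{\{|Z|\le K\}}\bigr]+3K^{-2}(\E Z^2)^2 .
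\]
The right side is summable in $K$, because $\sum_{K\ge r}K^{-3}\le2r^{-2}$ for $r>0$.
Hence $\sum_KV_K^4<\infty$ almost surely, and $V_K\to0$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:redrawn}.}
By Lemma~\ref{lem:hr}, the products $\ip X\xi$, $\ip{X^+}\xi$ and $\ip X{\xi^+}$ tend to zero almost surely.
So does $\ip\xi{\xi^+}$, on separating even and odd terms, each of which has variance $\sigma^4$.
Thus \eqref{eq:strong-sol} reads
\begin{equation}\label{eq:redrawn}
1+\Delta t\,\ts(\Delta t)=\frac{\|x\|^2+o(1)}{\|x\|^2+\|\xi\|^2+o(1)} .
\end{equation}
Applying the lemma to $\min(\eps_0^2,n)$ minus its mean, and letting $n\to\infty$, gives $\liminf\|\xi\|^2\ge\sigma^2$ almost surely.
The upper limit of \eqref{eq:redrawn} is therefore less than $1$.
Hence $\ts\to-\infty$, and \eqref{eq:crossing} follows as in Appendix~\ref{app:strong}.

If $x_0=0$, then \eqref{eq:redrawn} tends to zero.
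If $\E\eps_0^4<\infty$, the lemma applied to $\eps_0^2-\sigma^2$ gives $\|\xi\|^2\to\sigma^2$.
In both cases \eqref{eq:limit} holds.

Finally, let the grids be independent and $\E\eps_0^4=\infty$.
The events $\{(\eps_k^{(K)})^2>2\sigma^2K\}$, for $0\le k<K$ and $K\ge1$, are independent, and their probabilities sum to $\sum_KK\Pr(\eps_0^2>2\sigma^2K)=\infty$.
By the second Borel--Cantelli lemma, almost surely $\|\xi\|^2>2\sigma^2$ for infinitely many $K$.
If $x_0\neq0$, then \eqref{eq:redrawn} rules out \eqref{eq:limit}.
\hfill$\square$

\end{document}
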